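# A Short Proof that Deciding Degeneracy in Games is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Du's theorem that recognizing degenerate bimatrix games is NP-complete. The reduction is from Subset Sum: one payoff matrix is the identity, and the other differs from the identity in a single row. A variant gives NP-completeness for polynomially bounded integer payoffs.

## 1 Introduction

Every finite game has a Nash equilibrium [12], and for two players the algorithm of Lemke and Howson [10] finds one. In its basic form, the algorithm assumes that the game is nondegenerate. Du [3] proved that testing whether this assumption fails is NP-complete. A later paper of his [4] treats sparse payoff matrices, a restriction that we do not consider.

The proof in [3] is a reduction from 3-SAT. The row player's matrix has an identity block, one special row, and a row for every pair of conflicting clause assignments. The conflict rows could create unwanted ties, so they are perturbed by distinct, exponentially small amounts. Most of the proof consists of estimates and counting arguments that exclude these ties.

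In this paper, we keep Du's identity block and special row, and write an entire Subset Sum instance into the special row. The conflict rows are then unnecessary, and so are the perturbations and the estimates. The proof of the main theorem relies on two textbook facts only: Subset Sum is NP-complete, and linear feasibility is in P. Afterwards we use the same idea to prove strong NP-completeness, which the reduction in [3] does not give. That extension is not needed for the main theorem.

## 2 Preliminaries

### 2.1 Definitions

A bimatrix game is a pair $(A,B)$ of rational matrices of equal dimensions, encoded in binary. A mixed strategy is a probability vector, $x$ on the rows or $y$ on the columns. Its *support* is the set of its positive coordinates.

**Definition 1.** (Pure best response) Row $i$ is a *pure best response* to $y$ if it maximizes $(Ay)_i$. Column $j$ is a pure best response to $x$ if it maximizes $(x^TB)_j$.

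**Definition 2.** (Degenerate) [3, 13] Call a mixed strategy a *witness* if the number of its pure best responses exceeds the size of its support. A game is *degenerate* if either player has a witness, and *nondegenerate* otherwise.

**Definition 3.** (Subset Sum) Given positive integers $a_1,\dots,a_n,t$ in binary, decide whether $\sum_{j\in S}a_j=t$ for some $S\subseteq\{1,\dots,n\}$.

Subset Sum is NP-complete [7, 8]. The feasibility of a system of rational linear equations and weak inequalities can be decided in polynomial time [9].

### 2.2 Degeneracy in Linear Programming and in Games

Chandrasekaran, Kabadi and Murty [2] and Dyer [5] proved that testing degeneracy in linear programming is NP-complete. Fukuda, Liebling and Margot [6] proved strong NP-completeness. Von Stengel [13, Theorem 14] describes degeneracy of a game in terms of its best-response polytopes. Biggar, Papadimitriou and Piliouras [1] remark that games inherit the hardness from linear programming.

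The idea of obtaining degeneracy from a subset sum belongs to the linear programming literature [2, 5]. The classical picture is the unit cube cut by an inequality $\sum_j a_jz_j\le t$, which is tight at a corner of the cube exactly when that corner solves the Subset Sum instance. We realize this picture as a square game and check Definition 2 directly, without using any of the results just mentioned. Since the game is square, we can take $B=I$. Such games are called *imitation games*, and McLennan and Tourky [11] used them to simplify other hardness proofs.

## 3 The Main Theorem

**Theorem 1.** (Du [3]) *The problem of recognizing degenerate bimatrix games is NP-complete.*

**The construction:** Let $a_1,\dots,a_n,t$ be an instance of Subset Sum. Both players have the pure strategies $0,1,\dots,n$, and

$$
A=\begin{pmatrix}
1 & a_1/t & \cdots & a_n/t\\
0 & 1 & & 0\\
\vdots & & \ddots & \\
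0 & 0 & & 1
\end{pmatrix},
\qquad B=I.
$$

Thus $(Ay)_0=y_0+\frac1t\sum_{j=1}^n a_jy_j$, and $(Ay)_i=y_i$ for $i\ne0$. The game can be written down in polynomial time.

*Proof.* We show that this game is degenerate iff the instance has a solution.

Suppose that $\sum_{j\in S}a_j=t$, and let $y$ be uniform on the nonempty set $S$. The rows in $S\cup\{0\}$ earn $1/|S|$, and the other rows earn $0$. So $y$ is a witness.

Conversely, suppose that the game is degenerate. Since $B=I$, the pure best responses to any $x$ lie in the support of $x$. Hence there is a witness $y$ of the column player. Let $S$ be its support, $T$ its set of pure best responses, and $u=\max_i(Ay)_i$. All entries of row $0$ are positive, so $u>0$. A row $i\ne0$ can earn a positive payoff only if $y_i>0$, so $T\subseteq S\cup\{0\}$. As $|T|>|S|$, this forces

$$
0\notin S\quad\text{and}\quad T=S\cup\{0\}. \tag{1}
$$

Therefore $y_j=(Ay)_j=u$ for every $j\in S$, and

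$$
u=(Ay)_0=\frac ut\sum_{j\in S}a_j .
$$

So $\sum_{j\in S}a_j=t$, which proves NP-hardness.

For membership in NP, consider an arbitrary game $(A,B)$. The column player has a witness iff there are a set $S$ of columns and a set $T$ of rows, with $|T|>|S|$, for which the linear system

$$
y\ge0,\qquad \sum_j y_j=1,\qquad y_j=0\ \ (j\notin S),\qquad (Ay)_i\ge(Ay)_h\ \ (i\in T,\ \text{all rows } h)
$$

is feasible. The same holds for the row player with $B^T$ in place of $A$. So we guess the player and the two sets, and test feasibility in polynomial time. □

Taking complements gives the other statement of [3].

**Corollary 1.** *The problem of recognizing nondegenerate bimatrix games is co-NP-complete.*

We now turn to a special class, games with small integer payoffs. The reduction above uses numbers with many bits, as does the one in [3]. This can be avoided.

**Theorem 2.** *Recognizing degenerate games remains NP-complete for $N\times N$ games $(A,I)$ whose payoffs are integers of absolute value at most $(2N)^4$. In particular, the problem is strongly NP-complete.*

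*Proof.* Membership in NP follows from Theorem 1. We reduce from the NP-complete problem Clique [8], which asks whether a simple graph $(V,E)$ has $k$ pairwise adjacent vertices. Put $q=\binom k2$. We may assume that $k\ge2$ and $q\le|E|$, since the other instances are trivial. Let

$$
L=2|E|+1,\qquad t=kL^2+qL+2q .
$$

Both players have the strategy set $\{0\}\cup V\cup E$, and $B=I$. For vertices $v$ and edges $e=\{v,w\}$, define $A$ by

$$
(Ay)_v=y_v,\qquad (Ay)_e=\frac{y_e-y_v-y_w}{L},\qquad
(Ay)_0=y_0+\frac1t\Big(L^2\sum_{v\in V}y_v+\sum_{e\in E}y_e\Big).
$$

Suppose that there is a $k$-clique. Let $z$ be $1$ on its $k$ vertices, $L+2$ on its $q$ edges, and $0$ elsewhere. Then $Az$ equals $1$ on the support of $z$ and in row $0$, and is at most $0$ elsewhere. So $z$, scaled to a probability vector, is a witness.

Conversely, suppose that the game is degenerate. Again $B=I$, all entries of row $0$ are positive, and a row $i\ne0$ can earn a positive payoff only if $y_i>0$. These were the only facts used to derive (1). So some $y$ with support $S$ and maximum payoff $u>0$ satisfies (1). Put $U=S\cap V$ and $F=S\cap E$. Then $y_v=u$ for $v\in U$, and $y_e=u(L+|e\cap U|)$ for $e\in F$. The equation $(Ay)_0=u$ becomes

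$$
|U|\,L^2+|F|\,L+\sum_{e\in F}|e\cap U|\;=\;kL^2+qL+2q .
$$

On each side, the coefficient of $L$ and the last term are integers between $0$ and $L-1$. Comparing digits in base $L$ gives $|U|=k$, $|F|=q$ and $\sum_{e\in F}|e\cap U|=2q$. So all $\binom k2$ edges of $F$ lie inside $U$, and $U$ is a $k$-clique.

Finally, multiply $A$ by $Lt$, which changes no best response. Since $k\le2q<L$, we have $L^2\le t<L^3$. The entries therefore become integers of absolute value at most $Lt<L^4<(2N)^4$, where $N=1+|V|+|E|$. □

## 4 Conclusion and Future Work

Deciding degeneracy is already NP-complete for games obtained from $(I,I)$ by changing one row of one matrix. In our games only one pure strategy can be a best response from outside the support, so degeneracy comes down to a single subset sum equation. With a slightly richer matrix, the same observation gives hardness for polynomially bounded integer payoffs. A natural next step is to look for an equally short reduction whose payoffs come from a fixed finite set.
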